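# Discovering fast nonlinear causal relations from the autocorrelation of time-averaged data

Claude

*Autonomous unpublished manuscript*

## Abstract

Contemporaneous links in time series often arise because the data are averages over windows longer than the causal time scale. This paper asks whether the fast dynamics can still be recovered. We consider multivariate diffusions reflected in a box, with arbitrary smooth drift and unknown noise amplitudes. We prove that averages over windows of any fixed length determine all mechanisms, and hence the fully oriented causal graph including its feedback cycles. No faithfulness, linearity, reversibility, or genericity is assumed, and serially independent measurement error of unknown distribution is allowed. Identification uses only the serial dependence of the averages. Their contemporaneous distribution, in contrast, can fail to orient even a single link. Over smoothness classes, finitely many cumulants yield uniform false positive control and detection power at a sample size polynomial in the window length.

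## 1 INTRODUCTION

PCMCI⁺ [Runge, 2020] discovers lagged and contemporaneous causal links in nonlinear time series. One of its motivations is that records are often too coarse to show which variable moved first, and one of its findings is that autocorrelation helps to orient the resulting contemporaneous links. Its guarantees assume that the *recorded* series follows an acyclic structural model, satisfies a faithfulness condition, and has no measurement error.

Coarse records, such as monthly mean temperatures, are typically averages of a faster process. Averaging is a well-known source of apparent instantaneous causation [Granger, 1988; Breitung and Swanson, 2002], and in general it destroys conditional independencies of the faster process. Identifiability from averages has been established for linear non-Gaussian autoregressions [Gong et al., 2017]. In nonlinear models, averaging can invalidate both conditional independence (CI) based and function-based methods [Fan et al., 2024]. This leaves open whether the causal information is lost or only out of reach of those methods.

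Here we show that, for a nonparametric class of continuous-time systems, none of it is lost. The dependence between the sum of past observations and the sum of future observations determines the entire model, however long the windows are.

Section 2 introduces the problem and an example. Section 3 describes the method and states the results. The Supplementary Material (SM) contains all proofs.

## 2 CAUSAL DISCOVERY FROM TIME AVERAGES

### 2.1 PRELIMINARIES

Consider a process $\mathbf X_t=(X^1_t,\dots,X^N_t)$ in $[0,1]^N$ with

$$
dX^j_t=f_j(\mathbf X_t)\,dt+\sigma_j(X^j_t)\,dW^j_t+dL^{j,0}_t-dL^{j,1}_t. \tag{1}
$$

The $W^j$ are independent Brownian motions. The reflection terms $L^{j,0}$ and $L^{j,1}$ are continuous and non-decreasing, and they grow only when $X^j$ is at its lower or upper endpoint, respectively. For $i\ne j$, the causal graph $\mathcal G$ contains the link $X^i\to X^j$ if $\partial_if_j\not\equiv0$. We call $\max|\partial_if_j|$ the *strength* of the link. Reflection acts on each variable separately and creates no further links. The graph may contain cycles.

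For a window length $\Delta>0$ we observe

$$
\mathbf Y_n=\frac1\Delta\int_{(n-1)\Delta}^{n\Delta}\mathbf X_t\,dt+\mathbf e_n,\qquad n=1,2,\dots \tag{2}
$$

where $\mathbf e_n$ is measurement error. In general $(\mathbf Y_n)$ is not Markov.

### 2.2 EXISTING METHODS

Much more is known for *snapshots* $\mathbf X_{n\Delta}$, which form a Markov chain with an observable transition operator. Reflected diffusions can be recovered from snapshots in the scalar case [Gobet et al., 2004] and in a reversible multivariate model [Nickl, 2024]. For subsampled discrete-time models, Liu et al. [2023] identify the summary graph under faithfulness, completeness, and self-causation. Schwank and Drton [2026] recover a drift from the stationary density when an acyclic graph is given. All of these results use observations of the state itself.

For averaged scalar diffusions there are parametric methods [Ditlevsen and Sørensen, 2004] and nonparametric methods with $\Delta\to0$ [Comte et al., 2009]. We are not aware of a published identifiability result for multivariate nonlinear diffusions averaged over windows of fixed length.

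### 2.3 AUTOCORRELATION

An example shows where the information has to come from. Let $N=2$, $\sigma_1=\sigma_2=1$, and $\mu(x)=1+\frac12\cos(\pi x_1)\cos(\pi x_2)$. Consider the drifts

$$
f^{A}=(0,\ \partial_2\log\mu),\qquad f^{B}=(\partial_1\log\mu,\ 0). \tag{3}
$$

Their graphs are $X^1\to X^2$ and $X^2\to X^1$.

**Proposition 1.** *Consider the stationary models (3) without measurement error.*

1. *For every $\Delta$, the distribution of $\mathbf Y_n$ is the same in both models.*
2. *The two distributions of the snapshots $(\mathbf X_\Delta,\dots,\mathbf X_{T\Delta})$ have total variation distance at most $CTe^{-r\Delta}$, for absolute constants $C,r>0$.*

Thus no analysis of contemporaneous dependence alone can orient this link, and in snapshots the serial dependence is exponentially small. Averages behave differently because adjacent windows touch. What happens near their common border affects both, whatever their length.

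## 3 PAST–FUTURE CUMULANTS

### 3.1 ALGORITHM

Let $I^-_t=\int_{-t}^0\mathbf X_s\,ds$ and $I^+_t=\int_0^t\mathbf X_s\,ds$. For $\theta,\theta'\in\mathbb R^N$ define

$$
K_t(\theta,\theta')=\log\frac{\mathbb E\,e^{\theta\cdot I^-_t+\theta'\cdot I^+_t}}{\mathbb E\,e^{\theta\cdot I^-_t}\ \mathbb E\,e^{\theta'\cdot I^+_t}},\qquad K=\lim_{t\to\infty}K_t. \tag{4}
$$

Call a multi-index $\alpha$ *mixed* if it involves both $\theta$ and $\theta'$. For mixed $\alpha$, the derivative $\kappa^t_\alpha=\partial^\alpha K_t(0,0)$ is a joint cumulant of $(I^-_t,I^+_t)$. All other derivatives at the origin vanish. We call $\kappa_\alpha=\partial^\alpha K(0,0)$ the *past–future cumulants*. They do not depend on $\Delta$.

**Algorithm 1 (cumulant matching).**

*Require:* data $\mathbf Y_1,\dots,\mathbf Y_T$, window length $\Delta$, order $k$, horizon $t_0$, threshold $\eta$, and a finite list of candidate models.

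1. Set $n=\lceil t_0/\Delta\rceil$ and cut the data into consecutive blocks of length $2n$.
2. In each block, sum the first $n$ and the last $n$ observations, and multiply both sums by $\Delta$.
3. Compute the empirical mixed cumulants $\hat\kappa_\alpha$ of these pairs for $|\alpha|\le k$.
4. Select a candidate $(\hat f,\hat\sigma)$ minimizing $\max_\alpha|\hat\kappa_\alpha-\kappa_\alpha|$.
5. Return it, together with the links for which $\max|\partial_i\hat f_j|\ge\eta$.

### 3.2 THEORETICAL RESULTS

**Assumptions 1.** The process $\mathbf X$ is the stationary solution of (1), with $f\in C^2([0,1]^N;\mathbb R^N)$ and strictly positive $\sigma_j\in C^3([0,1])$. The error vectors $\mathbf e_n$ are independent of each other and of $\mathbf X$.

The errors need no moments, and the components of $\mathbf e_n$ may depend on each other.

**Lemma 1.** *Under Assumptions 1, the limit $K$ exists and is real analytic on $\mathbb R^{2N}$. For every given $\Delta>0$, it is determined by the distribution of $(\mathbf Y_n)$. Moreover, $|\kappa^t_\alpha-\kappa_\alpha|\le C_\alpha e^{-rt}$ for $t\ge1$. The constants $C_\alpha,r>0$ depend on the model only through $N$ and upper bounds on $|f|$, $\sigma_j$, $1/\sigma_j$, and $|\sigma_j'|$.*

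The main result is that $K$ determines the model.

**Theorem 1 (Identifiability at every resolution).** *Two models that satisfy Assumptions 1 and have the same past–future cumulants have the same $f$ and $\sigma$. Consequently, for every given $\Delta>0$, the distribution of $(\mathbf Y_n)$ determines $f$, $\sigma$, and $\mathcal G$.*

To identify the graph one need not know $\Delta$, since a change of time unit preserves $\mathcal G$.

The proof takes $\theta$ very negative and $\theta'$ very positive. The numerator in (4) is then dominated by paths that wait in one corner of the box and cross rapidly to the opposite corner at time zero. The $2N$ parameters $(\theta,\theta')$ select the position and velocity of this crossing. Successive terms of an asymptotic expansion reveal the noise amplitudes, the drift up to a gradient, and finally that gradient. By analyticity, these rare paths are already encoded in the cumulants.

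Several tools are borrowed. Tilted generators and their ground-state transforms are standard in large deviation theory [Chetrite and Touchette, 2015]. Probing a system with fast trajectories comes from inverse scattering [Enss and Weder, 1995]. Recovering first a curl and then a potential is the usual order for magnetic Schrödinger operators [Sun, 1993]. Our boundary layer process is a reflecting analogue of that of Ferrari and Spohn [2005], and differentiating along the two legs of a path is inspired by broken ray transforms [Katsevich and Krylov, 2013].

Next, we consider finite samples. Let $\mathcal M(B)$ be the class of models in which $\sigma_j\ge1/B$ and the following functions are bounded by $B$ and $B$-Lipschitz: $f$ and its derivatives up to order two, and each $\sigma_j$ and its derivatives up to order three.

**Theorem 2 (Polynomial cost of coarse resolution).** *Fix $N$, $B$, and $\eta>0$. There are $k$, $t_0$, $C$, and a finite candidate list, all independent of $\Delta$, with the following property. Suppose Assumptions 1 hold, the model is in $\mathcal M(B)$, and the errors are i.i.d. and bounded by $B$. If $\Delta\ge1$, $\delta\in(0,1)$, and*

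$$
T\ge C\Delta^{2k}\log(2/\delta),
$$

*then with probability at least $1-\delta$ Algorithm 1 satisfies $\|\hat f-f\|_{C^1}+\|\hat\sigma-\sigma\|_\infty<\eta$. On this event it returns no false link, and it finds every link of strength at least $2\eta$ with the correct orientation.*

For the example (3), polynomially many averages therefore achieve what requires exponentially many snapshots.

## 4 CONCLUSIONS

Runge [2020] observed that autocorrelation helps to orient contemporaneous links. When these links result from averaging the dynamics (1), serial dependence alone determines their directions, separates direct from indirect effects, resolves feedback, and fixes the nonlinear mechanisms.

The results concern the information in the data, and they do not yet give a practical method. The constants in Theorem 2, including the order $k$, come from a compactness argument, and no efficient search over models is provided. The proof of Theorem 1 uses the known reflecting box. It does not cover unbounded state spaces, latent processes with memory, or noise amplitudes that depend on other variables.

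---

# Supplementary Material

## S1 Definitions

**Unit noise coordinates.** Let $q_j:[0,\ell_j]\to[0,1]$ be the inverse of $x\mapsto\int_0^x ds/\sigma_j(s)$. Put $Q=\prod_j[0,\ell_j]$, $\ell=(\ell_j)_j$, and $q(x)=(q_j(x_j))_j$. By Itô's formula, $Z=q^{-1}(\mathbf X)$ is a reflected diffusion in $Q$ with unit noise and drift

$$
b_j=(f_j/\sigma_j-\sigma_j'/2)\circ q\in C^2(Q).
$$

We write $\mathbb E^b_x$ for expectation under this diffusion started at $x$, so $\mathbb E^0_x$ refers to reflected Brownian motion. The reflection terms are again denoted by $L^{j,0},L^{j,1}$, and $\langle g,h\rangle=\int_Qgh\,dx$. On $C(Q)$ define

$$
P^\theta_tg(x)=\mathbb E^b_x\big[e^{\theta\cdot\int_0^tq(Z_s)ds}g(Z_t)\big].
$$

**Definition S1 (Ground state).** A *triple* $(\beta,\rho,V)$ consists of a $C^2$ vector field $\beta$ on $Q$, Lipschitz functions $\rho_{j,0},\rho_{j,1}$ on the faces $\{x_j=0\},\{x_j=\ell_j\}$, and a continuous function $V$ on $Q$. Its weight is

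$$
\mathcal W_t=\exp\Big(\int_0^t\beta(Z)\circ dZ-\int_0^t\rho(Z)\,dL-\int_0^tV(Z)\,ds\Big).
$$

The first integral is a Stratonovich integral and the second is summed over all faces. Let $u\in(0,\infty)^N$ and $\varepsilon>0$. A *ground state* of the triple is a positive continuous function $\varphi$ such that, for every $t>0$, the function

$$
x\mapsto\mathbb E^0_x\big[\mathcal W_t\,e^{-\varepsilon^{-6}\int_0^tu\cdot q(Z)ds}\varphi(Z_t)\big]
$$

is a constant multiple of $\varphi$.

**Definition S2 (Descent path).** For $x\in Q$, the path $\gamma_x$ starts at $x$, and its $j$-th coordinate follows $\dot\gamma_j=-\sqrt{2u_jq_j(\gamma_j)}$ until it reaches $0$, where it stays. The arrival time is

$$
\tau_j(x_j)=\int_0^{x_j}(2u_jq_j(s))^{-1/2}ds<\infty.
$$

We fix a horizon $\tau_*>\max_j\tau_j(\ell_j)$.

Both definitions have *mirror versions* for the corner $\ell$, obtained by replacing $x$ with $\ell-x$ and $q_j$ with $1-q_j(\ell_j-\cdot)$. Lemmas S1 and S2 below apply equally to the mirror versions.

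## S2 Proofs

### S2.1 Proof of Lemma 1

We use the following result of Aronson [1968]. For bounded measurable $b$ and $c$ on $\mathbb R^N$, the operator $\frac12\nabla^2+b\cdot\nabla+c$ has a continuous heat kernel with two-sided Gaussian bounds for $0<t\le1$. The constants depend only on $N$ and the bounds on $b$ and $c$.

Extending $b$ by reflection represents $Z$ as the folding onto $Q$ of a diffusion with bounded periodic drift. Hence, for real $\theta$, the operator $P_1^\theta$ has a continuous, strictly positive kernel on $Q\times Q$. For $\theta=0$ its lower bound depends only on the quantities listed in the lemma. Doeblin's argument then gives a positive continuous stationary density $\mu$ with

$$
\|P^0_tg-\langle\mu,g\rangle\|_\infty\le Ce^{-rt}\|g\|_\infty. \tag{S1}
$$

By Jentzsch's theorem, an operator with such a kernel has an algebraically simple, strictly dominant eigenvalue $e^{\Lambda(\theta)}$, with positive continuous right and left eigenfunctions $\varphi_\theta,\psi_\theta$. By simplicity these are eigenfunctions of every $P_t^\theta$, and

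$$
e^{-t\Lambda(\theta)}P^\theta_t\to\Pi_\theta,\qquad\Pi_\theta g=\varphi_\theta\frac{\langle\psi_\theta,g\rangle}{\langle\psi_\theta,\varphi_\theta\rangle}.
$$

By the Markov property, the numerator in (4) equals $\langle\mu,P_t^\theta P_t^{\theta'}1\rangle$. Therefore

$$
e^{K(\theta,\theta')}=\frac{\langle\mu,\Pi_\theta\Pi_{\theta'}1\rangle}{\langle\mu,\Pi_\theta1\rangle\langle\mu,\Pi_{\theta'}1\rangle}=\frac{\langle\psi_\theta,\varphi_{\theta'}\rangle}{\langle\psi_\theta,1\rangle\langle\mu,\varphi_{\theta'}\rangle}. \tag{S2}
$$

The map $\theta\mapsto P_1^\theta$ is entire, and the projection of an isolated simple eigenvalue depends analytically on the operator [Kato, 1976, Ch. VII]. So $K$ is real analytic.

For complex $\theta$ we have $\|P_1^\theta-P_1^0\|\le e^{|\theta|_1}-1$. The spectral gap (S1) therefore persists in a complex neighborhood of $0$ that depends only on the constants in (S1) [Hennion and Hervé, 2001, Ch. III]. On this neighborhood $\Pi_\theta$ is close to $\Pi_0$ and, after adjusting constants, $\|e^{-t\Lambda(\theta)}P_t^\theta-\Pi_\theta\|\le Ce^{-rt}$. Thus $K_t\to K$ exponentially fast near the origin of $\mathbb C^{2N}$. Cauchy's estimate gives the bound on $\kappa_\alpha^t-\kappa_\alpha$.

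Finally, consider $\Delta\sum_{i\le n}\mathbf Y_i$ and $\Delta\sum_{n<i\le2n}\mathbf Y_i$. Near the origin, divide their joint characteristic function by the product of the two marginal ones. The factors due to the errors cancel by independence, which leaves $\exp K_{n\Delta}(\mathrm i\theta,\mathrm i\theta')$. The distribution of $(\mathbf Y_n)$ thus determines all $\kappa_\alpha^{n\Delta}$, hence all $\kappa_\alpha$, and by analyticity $K$. ∎

### S2.2 Proof of Theorem 1

We begin with two lemmas. In both, $u$ is fixed and $\varepsilon\to0$. All limits and bounds are uniform in the starting point $x$.

The first lemma concerns a single coordinate, so we drop the index $j$. Let $F>0$ be the lowest Neumann eigenfunction on $[0,\ell]$ of

$$
-\tfrac12F''+\varepsilon^{-6}uqF=\varepsilon^{-4}EF,\qquad F(0)=1.
$$

Put $p=-\varepsilon^3F'/F$, and let $\xi$ be the reflected diffusion

$$
d\xi_\tau=-p(\xi_\tau)\,d\tau+\varepsilon^{3/2}dW_\tau+dL^0_\tau-dL^1_\tau,\qquad\xi_0=x. \tag{S3}
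$$

**Lemma S1.**

(a) *We have $0\le p\le\sqrt{2u}$ and $\varepsilon^3\log F(x)\to-\int_0^x\sqrt{2uq}$.*

(b) *There is $c>0$, depending only on $q'(0)$, such that uniformly on $[0,\tau_*]$, in probability,*

$$
\xi_\tau-\gamma_x(\tau)\to0,\qquad L^0_\tau/\varepsilon-cu^{1/3}(\tau-\tau(x))_+\to0,\qquad L^1_\tau/\varepsilon\to0.
$$

*Every exponential moment of $(L^0_{\tau_*}+L^1_{\tau_*})/\varepsilon$ stays bounded.*

(c) *The total variation distance between the laws of $\xi_{\tau_*}$ from any two starting points tends to $0$.*

*Proof.* The test function $(1-x/\varepsilon^2)_+$ in the Rayleigh quotient gives $0\le E\le C$. Since $q$ increases, $F''$ changes sign once, from negative to positive. As $F'$ vanishes at both endpoints, $F$ is non-increasing and $p\ge0$. Furthermore,

$$
\varepsilon^3p'=p^2-2(uq-\varepsilon^2E).
$$

At an interior maximum of $p$ this gives $p^2\le2u$.

Since $q'$ is bounded below, there is $C_0>0$ such that $2(uq(x)-\varepsilon^2E)\ge uq(x)$ for $x\ge C_0\varepsilon^2$. For such $x$ put $k=\varepsilon^{-3}\sqrt{uq(x)}$. Then $F''\ge k^2F$ on $[x,\ell]$. With $G(y)=\cosh(k(\ell-y))$, the Wronskian $F'G-FG'$ is non-decreasing on $[x,\ell]$ and vanishes at $\ell$. Hence $F/G$ is non-increasing there, and

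$$
\frac{F(y)}{F(x)}\le2\exp\big(-\varepsilon^{-3}\sqrt{uq(x)}\,(y-x)\big),\qquad C_0\varepsilon^2\le x\le y\le\ell. \tag{S4}
$$

Define

$$
\omega(x)=2\varepsilon^{-3}\int_x^\ell\frac{F(y)^2}{F(x)^2}\,dy,\qquad\Omega(x)=\int_0^x\omega.
$$

By (S4) and the monotonicity of $F$, we have $\omega(x)\le C(\varepsilon^2+x)^{-1/2}$.

We now rescale $F$ in two ways. In both cases the rescaled functions are bounded and have locally bounded second derivatives, so they are precompact in $C^1_{\rm loc}[0,\infty)$. By (S4) they also have a common exponentially decaying bound.

*Interior scaling.* Fix $x\in(0,\ell)$. Any limit of $s\mapsto F(x+\varepsilon^3s)/F(x)$ is a bounded solution of $G''=2uq(x)G$ with $G(0)=1$, and so equals $e^{-\sqrt{2uq(x)}s}$. Therefore $p(x)\to\sqrt{2uq(x)}$ and $\omega(x)\to(2uq(x))^{-1/2}$ pointwise. Dominated convergence proves (a) and shows that $\Omega(x)\to\tau(x)$ uniformly.

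*Boundary scaling.* Along a subsequence with $E\to E_\infty$, any limit of $s\mapsto F(\varepsilon^2s)$ is a non-negative, square-integrable solution of

$$
G''=2(uq'(0)s-E_\infty)G,\qquad G(0)=1,\quad G'(0)=0.
$$

It is therefore the unique normalized lowest Neumann eigenfunction of this Airy operator on the half-line. By scaling, it equals $G_1((uq'(0))^{1/3}s)$ for a universal function $G_1$. Hence $\varepsilon\omega(0)\to1/(cu^{1/3})$, where $c=q'(0)^{1/3}/(2\int G_1^2)$.

The function $\omega$ satisfies $\frac12\varepsilon^3\omega'-p\omega=-1$ and $\omega(\ell)=0$. Itô's formula gives

$$
\Omega(\xi_\tau)=\Omega(x)-\tau+M_\tau+\omega(0)L^0_\tau,
$$

where $M=\varepsilon^{3/2}\int\omega(\xi)dW$ has quadratic variation at most $C\varepsilon$ on $[0,\tau_*]$. The left side is non-negative, and $L^0$ grows only when it vanishes. By Skorokhod's lemma,

$$
\omega(0)L^0_\tau=\sup_{s\le\tau}\,(s-\Omega(x)-M_s)_+.
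$$

With $M^*=\sup_{\tau\le\tau_*}|M_\tau|$, it follows that

$$
|\omega(0)L^0_\tau-(\tau-\Omega(x))_+|\le M^*,\qquad|\Omega(\xi_\tau)-(\Omega(x)-\tau)_+|\le2M^*.
$$

Since $M^*$ has Gaussian tails at scale $\sqrt\varepsilon$, the claims in (b) about $\xi$ and $L^0$ follow.

For $L^1$, let $\zeta(x)=\int_0^xF(\ell)^2/F^2$. Then $\frac12\varepsilon^3\zeta''-p\zeta'=0$ and $0<\zeta'\le\zeta'(\ell)=1$. Using (S4) on $[\ell/2,\ell]$ and monotonicity on $[0,\ell/2]$, we obtain $\zeta(\ell)\le C\varepsilon^3$ and $\zeta'(0)\to0$. Itô's formula gives

$$
L^1_{\tau_*}\le C\varepsilon^3+\zeta'(0)L^0_{\tau_*}+\varepsilon^{3/2}\Big|\int_0^{\tau_*}\zeta'(\xi)\,dW\Big|,
$$

which completes (b).

For (c), drive all solutions of (S3) by the same Brownian motion. They remain ordered, so all have merged once the solution from $\ell$ hits $0$. By (b), that solution has $L^0_{\tau_*}>0$ with probability tending to one. ∎

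We return to $N$ coordinates and put $F(x)=\prod_jF_j(x_j)$. Let $c_j$ be the constants from Lemma S1.

**Lemma S2.** *Let $\varphi$ and $\tilde\varphi$ be ground states of fixed triples $(\beta,\rho^0,V)$ and $(\beta,\rho^0+\rho,V+U)$, with $\varphi(0)=\tilde\varphi(0)=1$. Uniformly on $Q$:*

(a) *$\varphi(x)/F(x)\to w(x):=\exp\int_{\gamma_x}\beta\cdot dx$.*

(b) *$\tilde\varphi(x)/\varphi(x)=1-\varepsilon R(x)+o(\varepsilon)$, where*

$$
R(x)=\sum_jc_ju_j^{1/3}\Big[\int_{\tau_j(x_j)}^\infty\big(\rho_{j,0}(\gamma_x)-\rho_{j,0}(0)\big)d\tau-\tau_j(x_j)\rho_{j,0}(0)\Big].
$$

(c) *If $\rho=0$, then $\tilde\varphi(x)/\varphi(x)=1-\varepsilon^3S(x)+o(\varepsilon^3)$, where*

$$
S(x)=\int_0^\infty\big(U(\gamma_x)-U(0)\big)d\tau.
$$

*Proof.* Change measure by the mean-one martingale

$$
\exp\Big(\varepsilon^{-4}t\sum_jE_j-\varepsilon^{-6}\int_0^tu\cdot q(Z)\,ds\Big)\frac{F(Z_t)}{F(x)},
$$

and change time by $t=\varepsilon^3\tau$. Then $Z$ becomes a process $\xi$ with independent coordinates of the form (S3). Write $\mathbb E_x$ for its expectation. With $h=\varphi/F$, Definition S1 gives a constant $\lambda=\lambda_\varepsilon>0$ such that

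$$
\lambda h(x)=\mathbb E_x[\mathcal W\,h(\xi_{\tau_*})], \tag{S5}
$$

where

$$
\log\mathcal W=\int_0^{\tau_*}\beta(\xi)\circ d\xi-\int_0^{\tau_*}\rho^0(\xi)\,dL-\varepsilon^3\int_0^{\tau_*}V(\xi)\,d\tau.
$$

*Ad (a).* The process $\Gamma=\xi-\varepsilon^{3/2}W$ tends uniformly to $\gamma_x$ in probability. By Lemma S1, its total variation $\mathrm{var}(\Gamma)$ has bounded exponential moments. We have

$$
\int\beta(\xi)\circ d\xi=\int\beta(\xi)\cdot d\Gamma+\varepsilon^{3/2}\int\beta(\xi)\cdot dW+O(\varepsilon^3).
$$

Replacing $\beta(\xi)$ by $\beta(\gamma_x)$ and integrating by parts gives

$$
\Big|\int\beta(\xi)\cdot d\Gamma-\int_{\gamma_x}\beta\cdot dx\Big|\le C\sup|\xi-\gamma_x|\,\mathrm{var}(\Gamma)+C\sup|\Gamma-\gamma_x|.
$$

Thus $\mathcal W-w(x)\to0$ in probability. All moments of $\mathcal W$ stay bounded, so the convergence also holds in $L^2$.

Let $\bar h=\mathbb E_0h(\xi_{\tau_*})$. By (S5) and Lemma S1(c),

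$$
\lambda h(x)=w(x)\bar h+o(\|h\|_\infty). \tag{S6}
$$

Evaluating (S5) at a minimum of $h$ shows that $\lambda\ge\frac12\min w>0$ for small $\varepsilon$. Evaluating (S6) at a maximum then gives $\|h\|_\infty\le C\bar h$. Hence $\lambda h=\bar h\,(w+o(1))$. Since $h(0)=w(0)=1$, this proves (a). Since $\xi_{\tau_*}\to0$, it also gives $\bar h\to1$ and $\lambda\to1$.

*Ad (b) and (c).* By (S5), $\mathcal Wh(\xi_{\tau_*})/(\lambda h(x))$ is a probability density, and by the above it tends to $1$ in $L^2$. Let $\hat{\mathbb E}_x$ be the corresponding expectation. The ratio $g=\tilde\varphi/\varphi$ satisfies, for some $\lambda'>0$,

$$
\lambda'g(x)=\hat{\mathbb E}_x[e^{-\Xi}g(\xi_{\tau_*})],\qquad\Xi=\int_0^{\tau_*}\rho(\xi)\,dL+\varepsilon^3\int_0^{\tau_*}U(\xi)\,d\tau.
$$

In case (b), set

$$
\delta=\varepsilon,\qquad A(x)=\sum_jc_ju_j^{1/3}\int_{\tau_j(x_j)}^{\tau_*}\rho_{j,0}(\gamma_x)\,d\tau.
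$$

In case (c), set $\delta=\varepsilon^3$ and $A(x)=\int_0^{\tau_*}U(\gamma_x)\,d\tau$.

Lemma S1(b) and the same integration by parts show that $\Xi/\delta-A(x)\to0$ in probability, with bounded exponential moments. So $(1-e^{-\Xi})/\delta-A(x)$ tends to $0$ in $L^2$ under $\mathbb E_x$, and hence in $L^1$ under $\hat{\mathbb E}_x$. Applying (a) to both triples gives $g\to1$ uniformly. Therefore

$$
\lambda'g(x)=\hat{\mathbb E}_xg(\xi_{\tau_*})-\delta A(x)+o(\delta),
$$

and in particular $\lambda'\to1$. Lemma S1(c) also holds under $\hat{\mathbb E}_x$, because the densities tend to $1$. Subtracting the equation at $x=0$ thus gives

$$
\lambda'(g(x)-1)=o(\|g-1\|_\infty)-\delta\,(A(x)-A(0))+o(\delta).
$$

This implies first that $\|g-1\|_\infty=O(\delta)$, and then that $g=1-\delta(A-A(0))+o(\delta)$. Finally, $A-A(0)$ equals $R$ in case (b) and $S$ in case (c). ∎

With these lemmas we can prove the theorem. Consider two models with the same past–future cumulants, and mark the second by tildes. By Lemma 1, $K=\tilde K$.

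**Step 1: The eigenfunctions are ground states.** Let $\mathbf n$ be the inward normal, and put

$$
\rho^b=b\cdot\mathbf n,\qquad V^b=\tfrac12(\operatorname{div}b+|b|^2).
$$

The Girsanov density $\exp(\int b\cdot dW-\frac12\int|b|^2ds)$ is the weight of the triple $(b,\rho^b,V^b)$. So for $\theta=-\varepsilon^{-6}u$, the function $\varphi_\theta$ is a ground state of this triple.

Reflected Brownian motion is reversible with respect to Lebesgue measure. Time reversal changes the sign of the Stratonovich integral and preserves the other integrals in the weight. Hence $\psi_\theta$ satisfies the ground state equation for $(-b,\rho^b,V^b)$ almost everywhere. Both sides of this equation are continuous in $x$, because $(Z,L)$ depends continuously on the starting point and the weights have bounded moments. So the equation holds everywhere.

For $\theta=+\varepsilon^{-6}u$, the potential $\theta\cdot q$ differs by a constant from $-\varepsilon^{-6}\sum_ju_j(1-q_j)$. The mirror statements therefore hold.

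**Step 2: Normalization at the corners.** Let $\mathbf 1=(1,\dots,1)$. By Lemmas S1(a) and S2(a), the probability densities proportional to $\psi_{s\mathbf 1}$ and $\varphi_{-s\mathbf 1}$ concentrate at $\ell$ and at $0$, respectively, as $s\to\infty$. By (S2),

$$
e^{K(s\mathbf 1,\theta')}\to\frac{\varphi_{\theta'}(\ell)}{\langle\mu,\varphi_{\theta'}\rangle},\qquad e^{K(\theta,-s\mathbf 1)}\to\frac{\psi_\theta(0)}{\mu(0)\langle\psi_\theta,1\rangle}.
$$

From now on normalize $\psi_\theta(0)=\varphi_{\theta'}(\ell)=1$. Dividing (S2) by the two limits shows that $K$ determines

$$
G(\theta,\theta')=\mu(0)\langle\psi_\theta,\varphi_{\theta'}\rangle.
$$

Hence $G=\tilde G$.

We take $\theta=-\varepsilon^{-6}u$ and $\theta'=\varepsilon^{-6}u'$ with $u,u'\in(0,\infty)^N$. A superscript $-$ denotes objects belonging to $u$ and the corner $0$. A superscript $+$ denotes their mirror versions, belonging to $u'$ and the corner $\ell$.

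**Step 3: The noise amplitudes agree.** By Lemma S1(a), uniformly on $Q$,

$$
-\varepsilon^3\log(F^-F^+)(x)\to\sum_j\Big(\int_0^{x_j}\sqrt{2u_jq_j}+\int_{x_j}^{\ell_j}\sqrt{2u_j'(1-q_j)}\Big).
$$

The limit has a unique minimizer $z$, given by $q_j(z_j)=u_j'/(u_j+u_j')$. So the probability measure proportional to $F^-F^+dx$ tends to the point mass at $z$. By Lemma S2(a), the same holds for the probability measure $\nu$ proportional to $\psi_\theta\varphi_{\theta'}dx$. Moreover, after a change of variables,

$$
-\varepsilon^3\log G\to\sum_j\int_0^1\min\Big\{\sqrt{2u_js},\sqrt{2u_j'(1-s)}\Big\}\frac{ds}{\sigma_j(s)}.
$$

The derivative of this limit with respect to $u_j$ is

$$
(2u_j)^{-1/2}\int_0^{u_j'/(u_j+u_j')}\frac{\sqrt s}{\sigma_j(s)}\,ds.
$$

Varying $u_j'$ determines $\sigma_j$. Thus the two models share $\sigma$, $q$, $Q$, and $F^\pm$. It remains to prove that $a=\tilde b-b$ vanishes.

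**Step 4: Two transport operators.** We parametrize $(u,u')$ by $z\in\operatorname{int}Q$ and $y\in(0,\infty)^N$ through

$$
y_j^{-2}=2u_jq_j(z_j)=2u_j'(1-q_j(z_j)).
$$

Let $\gamma^-$ and $\gamma^+$ be the descent paths from $z$ to $0$ and to $\ell$. Their initial velocities are $-v$ and $v$, where $v_j=1/y_j$. Multiplying $y$ by a positive scalar only rescales time along these paths.

Let $D_-$ denote differentiation when $z$ moves with velocity $v$ and $u$ is held fixed. Define $D_+$ in the same way with $u'$ held fixed. Explicitly,

$$
D_-=v\cdot\nabla_z-\sum_j\frac{q_j'}{2q_j}\partial_{y_j},\qquad D_+=v\cdot\nabla_z+\sum_j\frac{q_j'}{2(1-q_j)}\partial_{y_j}.
$$

Each operator slides the starting point along its own path. Their difference is

$$
D_+-D_-=m(z)\cdot\nabla_y,\qquad m_j=\frac{q_j'}{2q_j(1-q_j)}(z_j)>0. \tag{S7}
$$

The coefficients $m_j$ do not depend on $y$, which is what makes the path integrals below invertible.

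These path integrals are $C^1$ in $(z,y)$. Indeed, let $\chi_j$ be the inverse of $x\mapsto\int_0^xq_j^{-1/2}$, extended by $0$ to negative arguments. Then

$$
\gamma_j^-(\tau)=\chi_j\Big(\int_0^{z_j}q_j^{-1/2}-\sqrt{2u_j}\,\tau\Big).
$$

The function $\chi_j$ is $C^1$, and its second derivative is bounded and continuous away from $0$, since $\chi_j''=q_j'(\chi_j)/2$ for positive arguments. Dominated convergence applies, and likewise for $\gamma^+$.

**Step 5: The drifts differ by a gradient.** By Step 1 and Lemma S2(a),

$$
\frac{G}{\langle F^-,F^+\rangle}\to\mu(0)\exp\Big(\int_{\gamma^+}b\cdot dx-\int_{\gamma^-}b\cdot dx\Big).
$$

Put $J^\pm(z,y)=\int_{\gamma^\pm}a\cdot dx$. Since $G=\tilde G$,

$$
J^+-J^-=\log\big(\mu(0)/\tilde\mu(0)\big). \tag{S8}
$$

Sliding the starting point gives $D_-J^-=D_+J^+=-a(z)\cdot v$. By (S8) we also have $D_+J^-=D_+J^+$. Hence (S7) yields $m\cdot\nabla_yJ^-=0$. As $J^-$ is homogeneous of degree zero in $y$, for every $t>0$,

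$$
J^-(z,y)=J^-(z,y+tm)=J^-(z,m+y/t).
$$

Letting $t\to\infty$ shows that $J^-$ does not depend on $y$. Then $v\cdot\nabla_zJ^-=-a\cdot v$ for all positive $v$. Therefore $a=\nabla H$ for some $H\in C^3(Q)$, which we normalize by $H(0)=0$. By (S8), $e^{H(\ell)}=\mu(0)/\tilde\mu(0)$.

**Step 6: The normal derivative of $H$ vanishes.** Define

$$
\rho=\rho^{\tilde b}-\rho^b=\nabla H\cdot\mathbf n,\qquad U=V^{\tilde b}-V^b=\tfrac12\nabla^2H+b\cdot\nabla H+\tfrac12|\nabla H|^2.
$$

We have $\int_0^t\nabla H(Z)\circ dZ=H(Z_t)-H(Z_0)$. Hence $e^{-H}\tilde\psi_\theta$ is a ground state of $(-b,\rho^b+\rho,V^b+U)$, and $e^{H-H(\ell)}\tilde\varphi_{\theta'}$ is a mirror ground state of $(b,\rho^b+\rho,V^b+U)$. Each equals $1$ at its own corner. By the value of $H(\ell)$ found in Step 5,

$$
1=\frac{\tilde G}{G}=\int\frac{e^{-H}\tilde\psi_\theta}{\psi_\theta}\cdot\frac{e^{H-H(\ell)}\tilde\varphi_{\theta'}}{\varphi_{\theta'}}\,d\nu. \tag{S9}
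$$

The expansions in Lemma S2 are uniform, their coefficients are continuous, and $\nu$ concentrates at $z$. So the terms of order $\varepsilon$ in (S9) give

$$
R^-(z,y)+R^+(z,y)=0. \tag{S10}
$$

Fix $j$, multiply (S10) by $y_j^{2/3}$, and let $y_j\to0$ with the other parameters fixed. The summands of $R^\pm$ with index $i\ne j$ stay bounded, and $\tau_j^\pm\to0$. We obtain

$$
c_j^-\,q_j(z_j)^{-1/3}R_j^-+c_j^+\,(1-q_j(z_j))^{-1/3}R_j^+=0.
$$

Here $R_j^-$ is the time integral of $\rho_{j,0}-\rho_{j,0}(0)$ along the projection of $\gamma^-$ onto the face $\{x_j=0\}$, and $R_j^+$ is its mirror version. Neither depends on $z_j$, and their coefficients are linearly independent functions of $z_j$. So both vanish. Sliding the starting point shows that $\rho_{j,0}$ and $\rho_{j,1}$ are constant on their faces.

Equation (S10) now reads

$$
\sum_j\big[c_j^-u_j^{1/3}\tau_j^-\rho_{j,0}+c_j^+(u_j')^{1/3}\tau_j^+\rho_{j,1}\big]=0.
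$$

Here

$$
u_j^{1/3}\tau_j^-=(y_j/2)^{1/3}q_j(z_j)^{1/6}\int_0^{z_j}q_j^{-1/2},
$$

and the mirror formula holds for $(u_j')^{1/3}\tau_j^+$. The $j$-th bracket is thus $y_j^{1/3}$ times a function of $z_j$, so every bracket vanishes separately. As $z_j\to0$ with $y_j$ fixed, the coefficient of $\rho_{j,0}$ tends to zero, while that of $\rho_{j,1}$ has a positive limit. Hence $\rho_{j,1}=0$, and then $\rho_{j,0}=0$.

**Step 7: The function $U$ is constant.** Since $\rho=0$, we may apply Lemma S2(c) in (S9). This gives $S^-+S^+=0$, where

$$
S^-=\int_0^\infty\big(U(\gamma^-)-U(0)\big)d\tau,\qquad S^+=\int_0^\infty\big(U(\gamma^+)-U(\ell)\big)d\tau.
$$

Both are $C^1$ because $U\in C^1(Q)$. Sliding the starting point gives

$$
D_-S^-=U(z)-U(0),\qquad D_+S^-=-D_+S^+=U(z)-U(\ell).
$$

By (S7), $m\cdot\nabla_yS^-$ equals the constant $U_0=U(0)-U(\ell)$. Since $S^-$ is homogeneous of degree one in $y$,

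$$
S^-(z,y)+tU_0=S^-(z,y+tm)=t\,S^-(z,m+y/t).
$$

Letting $t\to\infty$ gives first $S^-(z,m)=U_0$, and then $S^-(z,y)=y\cdot\nabla_yS^-(z,m)$. So $S^-$ is linear in $y$.

To find the coefficient of $y_j$, let $y_i\to0$ for all $i\ne j$. These coordinates then arrive at $0$ immediately, and the coefficient is

$$
d_j(z_j)=\sqrt{q_j(z_j)}\int_0^{z_j}\frac{U(s\,\mathbf i_j)-U(0)}{\sqrt{q_j(s)}}\,ds,
$$

where $\mathbf i_j$ is the $j$-th unit vector. Consequently,

$$
\sum_jm_j(z_j)\,d_j(z_j)=U_0\qquad\text{for all }z\in\operatorname{int}Q.
$$

The summands depend on different coordinates, so each is constant. Each also tends to $0$ as $z_j\to0$, because $d_j=O(z_j^2)$ and $m_j=O(1/z_j)$. Hence all $d_j$ vanish and $S^-=0$. It follows that $U(z)-U(0)=D_-S^-=0$.

**Step 8: Conclusion.** By the definition of $U$,

$$
(\tfrac12\nabla^2+b\cdot\nabla)e^H=Ue^H.
$$

Here $U$ is constant by Step 7, and $e^H$ has zero normal derivative by Step 6. Itô's formula gives $P^0_te^H=e^{Ut}e^H$. By (S1), the left side tends to the positive constant $\langle\mu,e^H\rangle$. This forces $U=0$ and $H$ to be constant. Thus $\tilde b=b$, and together with $\tilde\sigma=\sigma$ we obtain $\tilde f=f$. The statement about $(\mathbf Y_n)$ follows from Lemma 1. ∎

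### S2.3 Proof of Theorem 2

*Finitely many cumulants suffice.* By the Arzelà–Ascoli theorem, $\mathcal M(B)$ is compact in $C^2\times C^3$. The constants in (S1) and Lemma 1 are uniform over this class.

The reflection map on an interval is Lipschitz. So by Gronwall's inequality, solutions of (1) depend continuously on $(f,\sigma)$ over bounded time intervals, uniformly in the starting point. By (S1), the laws of the stationary solutions also depend continuously on $(f,\sigma)$. Hence each $\kappa^t_\alpha$ is continuous on $\mathcal M(B)$, and so is its uniform limit $\kappa_\alpha$.

Consider the compact set of pairs of models with $\|f-\tilde f\|_{C^1}+\|\sigma-\tilde\sigma\|_\infty\ge\eta$. By Theorem 1, it is covered by the open sets $\{\kappa_\alpha\ne\tilde\kappa_\alpha\}$. A finite subcover yields $k$ and $g>0$ such that every such pair satisfies

$$
\max_{|\alpha|\le k}|\kappa_\alpha-\tilde\kappa_\alpha|\ge g. \tag{S11}
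$$

Choose $t_0\ge1$ such that $|\kappa_\alpha^t-\kappa_\alpha|\le g/8$ throughout $\mathcal M(B)$ for $t\ge t_0$ and $|\alpha|\le k$. As candidates, choose finitely many models in $\mathcal M(B)$ whose cumulant vectors are $g/8$-dense, in the maximum norm, among those of the class.

*Estimation.* Since $\Delta\ge1$, we have $n\le t_0+1$. The block sums, before multiplication by $\Delta$, are therefore bounded by a constant. The errors do not contribute to their mixed cumulants, which equal $\Delta^{-|\alpha|}\kappa_\alpha^{n\Delta}$. Cumulants are polynomials in moments. To obtain $|\hat\kappa_\alpha-\kappa_\alpha^{n\Delta}|\le g/8$, it thus suffices to estimate a fixed finite number of moments to accuracy $g/(C\Delta^k)$.

Let $A_i$ be one of the corresponding monomials, evaluated on block $i$. Its conditional expectation given everything before this block is $h(Z_{2n\Delta(i-1)})$ for a bounded function $h$. By (S1),

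$$
h-\langle\mu,h\rangle=\hat h-P^0_{2n\Delta}\hat h,\qquad\text{where}\quad\hat h=\sum_{i\ge0}P^0_{2n\Delta i}\big(h-\langle\mu,h\rangle\big)
$$

is uniformly bounded. Hence $\sum_i(A_i-\mathbb EA_i)$ is a martingale with bounded increments, plus a bounded remainder. By Azuma's inequality and a union bound, all moments have the required accuracy with probability at least $1-\delta$ once $T\ge C\Delta^{2k}\log(2/\delta)$.

On this event $\hat\kappa$ is within $g/4$ of the true cumulant vector. The selected candidate is then within $3g/8$ of $\hat\kappa$, and so within $5g/8$ of the truth. By (S11), its distance from the true model is less than $\eta$. The claims about links follow by thresholding. ∎

### S2.4 Proof of Proposition 1

The function $\mu$ is smooth, and it is even and $2$-periodic in each variable. Both models are therefore foldings of smooth diffusions on the torus $(\mathbb R/2\mathbb Z)^2$. Their generators are $\mathcal S+\mathcal J$ and $\mathcal S-\mathcal J$, where

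$$
\mathcal Sg=\frac{\operatorname{div}(\mu\nabla g)}{2\mu},\qquad\mathcal Jg=\frac{(-\partial_1\mu,\ \partial_2\mu)\cdot\nabla g}{2\mu}.
$$

The operator $\mathcal S$ is symmetric in $L^2(\mu)$. Since $\partial_1^2\mu=\partial_2^2\mu$, the field $(-\partial_1\mu,\partial_2\mu)$ is divergence-free, and $\mathcal J$ is antisymmetric. Thus both models have stationary density $\mu$, and each is the time reversal of the other. The average over one window is unchanged when time is reversed within that window, which proves the first claim.

By (S1), every transition law over time $\Delta$ is within $Ce^{-r\Delta}$ of $\mu$ in total variation. Replacing the transitions one at a time shows that both snapshot distributions are within $CTe^{-r\Delta}$ of $\mu^{\otimes T}$. The triangle inequality proves the second claim. ∎
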